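\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\wass}{\mathsf W}
\newcommand{\rmd}{\mathrm d}

\title{Randomized midpoint for the kinetic Langevin diffusion:\\
A short proof without moment bounds on the iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the randomized midpoint discretization of the kinetic Langevin
diffusion for a smooth and strongly log-concave target on $\R^p$. Yu,
Karagulyan and Dalalyan proved an explicit nonasymptotic bound on its
$\wass_2$-error. We give a short proof of their theorem, constants included.
Averaging one step of the method over the midpoint gives a continuous path,
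and the distance from this path to the stationary diffusion satisfies a
differential inequality. That inequality contains a negative term which
absorbs every error that depends on the state of the algorithm. No estimate
of the gradients, velocities or potential values of the iterates is then
needed. The resulting bound is also stronger: two of the four original terms
disappear, and the restriction on the step-size no longer involves the
condition number.
\end{abstract}

\section{Introduction}

A standard way of sampling from a density $\pi\propto e^{-f}$ on $\R^p$ is to
discretize a diffusion that leaves $\pi$ invariant. When $f$ is smooth and
strongly convex, the kinetic Langevin diffusion is well suited to this task,
since it contracts exponentially fast and its position is a differentiable
function of time \citep{cheng,drd}. \citet{shenlee} proposed to discretize it
by evaluating the gradient at a random time within each step. We call the
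resulting algorithm RKLMC. It was studied further by \citet{he}, and then by
\citet{ykd}, whose main result (their Theorem~2) bounds the $\wass_2$-error
uniformly in time, with explicit constants and an arbitrary initial position.

These analyses compare each step of the algorithm with a diffusion restarted
from the current iterate. The local error then involves the gradient and the
velocity at that iterate, and controlling them is a large part of the work.
In \citet{ykd}, this takes three coupled recursions, for the second moment of
the velocity, its correlation with the gradient, and the mean potential. They
are solved by discounted summation by parts and the Polyak--\L ojasiewicz
inequality. The same quantities enter later analyses of related schemes, such
as the double midpoint method of \citet{acz} and the Poisson midpoint method
studied by \citet{sn}. The recent framework of \citet{lwy}, which covers
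RKLMC and extends beyond log-concavity, also starts from uniform moment bounds
for the scheme. We show that, under strong convexity, this part of the
analysis can be dropped. The contributions are as follows.

\begin{itemize}
\item We prove the main theorem of \citet{ykd} by means of a single scalar
recursion. The proof uses only three textbook facts, stated in
\eqref{eq:coco}, \eqref{eq:grad} and below \eqref{eq:kld}. It needs no moment
bounds on the iterates, no restarted diffusion, and no separate contraction
theorem for the diffusion or for the scheme.
\item The bound obtained in Theorem~\ref{thm:main} \textbf{a)} has smaller
constants, \textbf{b)} does not involve the initial value of the potential,
and \textbf{c)} has no factor of the condition number $\kappa$, either in the
error or in the step-size restriction. Up to a logarithm, the number of
iterations is thus of order $\kappa\varepsilon^{-2/3}$ instead of
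$\kappa\varepsilon^{-2/3}+\kappa^{7/6}\varepsilon^{-1/3}$.
\end{itemize}

\textbf{Notation.} The Euclidean norm and inner product are $|\cdot|$ and
$\langle\cdot,\cdot\rangle$. Double bars are reserved for the
$\mathbb L_2$-norm of a random vector, $\|X\|=(\E|X|^2)^{1/2}$. The distance
$\wass_2(\nu,\nu')$ is the minimum of $\|X-X'\|$ over all pairs with
$X\sim\nu$ and $X'\sim\nu'$. We write $\mathbf I_p$ for the identity matrix
and $\preccurlyeq$ for the usual order on symmetric matrices.

\section{Understanding the argument: the vanilla Langevin diffusion}
\label{sec:vanilla}

We fix $0<m\leqslant M<\infty$, put $\kappa=M/m$, and work under the following
condition.

\begin{assumption}\label{asm}
The potential $f:\R^p\to\R$ is twice differentiable, with
$m\mathbf I_p\preccurlyeq\nabla^2f(\theta)\preccurlyeq M\mathbf I_p$ for all
$\theta\in\R^p$.
\end{assumption}

Two classical consequences will be used. The first is co-coercivity
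\citep[Theorem~2.1.12]{nesterov}: for every $K\geqslant M$ and all
$\theta,\delta\in\R^p$, the vector
$G=\nabla f(\theta+\delta)-\nabla f(\theta)$ satisfies
\begin{equation}\label{eq:coco}
\langle\delta,G\rangle\geqslant\mu|\delta|^2+\frac{|G|^2}{m+K},
\qquad\text{where}\quad\mu=\frac{mK}{m+K}.
\end{equation}
The second comes from an integration by parts \citep[Lemma~3]{dk}:
\begin{equation}\label{eq:grad}
\int_{\R^p}|\nabla f|^2\,\rmd\pi\leqslant Mp.
\end{equation}

A midpoint method evaluates the gradient at a predicted position, which is
off by some vector $r$. The next lemma, proved in Appendix~\ref{app:lemmas},
is the version of \eqref{eq:coco} that allows for such an offset.

\begin{lemma}[Co-coercivity with an offset]\label{lem:offset}
Let Assumption~\ref{asm} hold and let $K$ and $\mu$ be as in \eqref{eq:coco}.
For all $\theta,x,r\in\R^p$, the vector
$G=\nabla f(\theta+x+r)-\nabla f(\theta)$ satisfies
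\[
\mu|x|^2-\langle x,G\rangle\leqslant-\frac{|G|^2}{m+K}+|r|\,|G|+\mu|r|^2 .
\]
\end{lemma}

Its role is easiest to see for the vanilla diffusion
$\rmd L_t=-\nabla f(L_t)\,\rmd t+\sqrt2\,\rmd W_t$ with $L_0\sim\pi$. This
example is an illustration only and is not used later. Let $L_t+x_t$ be a
process driven by the same noise, whose drift is evaluated at $L_t+x_t+r_t$.
Then $\dot x=-G$, with $G=\nabla f(L+x+r)-\nabla f(L)$. If the offset is
treated as a drift error of size $M|r|$, one obtains
\[
\tfrac{\rmd}{\rmd t}|x|^2\leqslant-2m|x|^2+2M|x|\,|r|
\leqslant-m|x|^2+\kappa M|r|^2 .
\]
Lemma~\ref{lem:offset} with $K=M$, for which $m\leqslant2\mu\leqslant M$, gives
instead
\[
\tfrac{\rmd}{\rmd t}|x|^2\leqslant-m|x|^2-\tfrac1M|G|^2+2|r|\,|G|+M|r|^2
\leqslant-m|x|^2-\tfrac1{2M}|G|^2+3M|r|^2 .
\]
The factor $\kappa$ is gone, and there is a spare term $-|G|^2/(2M)$. By
\eqref{eq:grad}, the gradient used by the perturbed process has
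$\mathbb L_2$-norm at most $\sqrt{Mp}+\|G\|$. An error proportional to this
gradient therefore splits into a known part and a part that the spare term
can absorb.

\section{Error bound for the kinetic Langevin diffusion with randomized
midpoint}

We use the parametrization of \citet{ykd}. Given $\gamma>0$ and a
$p$-dimensional Brownian motion $W$, the kinetic Langevin diffusion solves
\begin{equation}\label{eq:kld}
\rmd L_t=V_t\,\rmd t,\qquad
\rmd V_t=-\gamma\big(V_t+\nabla f(L_t)\big)\,\rmd t+\sqrt2\,\gamma\,\rmd W_t .
\end{equation}
It leaves $\pi\otimes\mathcal N_p(0,\gamma\mathbf I_p)$ invariant
\citep[Proposition~6.1]{pavliotis}.

Let $h>0$ be the step-size, and set $\phi(t)=1-e^{-\gamma t}$ and
$W^k_s=W_{kh+s}-W_{kh}$. RKLMC starts from a pair $(\vartheta_0,v_0)$
independent of $W$ and, for $k=0,1,\ldots$, performs two operations.
\begin{enumerate}
\item It draws $\tau=\tau_k$ uniformly from $[0,h]$, independently of
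$(\vartheta_0,v_0)$, of $W$ and of the earlier draws, and evaluates at
$t=\tau$ the predictor
\begin{equation}\label{eq:pred}
\hat\vartheta_t=\vartheta_k+\frac{\phi(t)}{\gamma}v_k
-\int_0^t\phi(t-s)\nabla f(\vartheta_k)\,\rmd s
+\sqrt2\int_0^t\phi(t-s)\,\rmd W^k_s .
\end{equation}
\item It updates the position and the velocity by
\begin{equation}\label{eq:update}
\begin{aligned}
\vartheta_{k+1}&=\vartheta_k+\frac{\phi(h)}{\gamma}v_k
-h\phi(h-\tau)\nabla f(\hat\vartheta_\tau)
+\sqrt2\int_0^h\phi(h-s)\,\rmd W^k_s,\\
v_{k+1}&=e^{-\gamma h}v_k
-\gamma he^{-\gamma(h-\tau)}\nabla f(\hat\vartheta_\tau)
+\sqrt2\,\gamma\int_0^he^{-\gamma(h-s)}\,\rmd W^k_s .
\end{aligned}
\end{equation}
\end{enumerate}
This is the algorithm of \citet[Section~3]{ykd}, with $\tau=U_kh$ and with
the Gaussian vectors written as stochastic integrals, as in their Appendix~C.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, and let $\gamma\geqslant5M$ and
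$\gamma h\leqslant1/5$. Let $\vartheta_0\sim\nu_0$ and
$v_0\sim\mathcal N_p(0,\gamma\mathbf I_p)$ be independent, and put
$\varrho=e^{-mh}$. For every $n\geqslant1$, the law $\nu_n$ of the RKLMC
iterate $\vartheta_n$ satisfies
\begin{equation}\label{eq:main}
\wass_2^2(\nu_n,\pi)\leqslant\tfrac94\,\varrho^{2n}\,\wass_2^2(\nu_0,\pi)
+10(\gamma h)^3\,p/m .
\end{equation}
In particular,
\begin{equation}\label{eq:main2}
\wass_2(\nu_n,\pi)\leqslant1.5\,\varrho^n\,\wass_2(\nu_0,\pi)
+3.2(\gamma h)^{3/2}\sqrt{p/m}.
\end{equation}
\end{theorem}

Theorem~2 of \citet{ykd} has the same hypotheses, except that it requires
$\gamma h\leqslant0.1\kappa^{-1/6}$. With $\theta_*$ the minimizer of $f$, its
conclusion is
\begin{equation}\label{eq:ykd}
\begin{aligned}
\wass_2(\nu_n,\pi)\leqslant{}&1.6\,\varrho^n\,\wass_2(\nu_0,\pi)
+0.1\sqrt{\varrho^n\,\E[f(\vartheta_0)-f(\theta_*)]/m}\\
&+0.2(\gamma h)^3\sqrt{\kappa p/m}+10(\gamma h)^{3/2}\sqrt{p/m}.
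\end{aligned}
\end{equation}
Since $\kappa\geqslant1$, their step-size condition implies ours. The first
and last terms of \eqref{eq:ykd} already exceed the right-hand side of
\eqref{eq:main2}, and the other two are nonnegative. Hence
Theorem~\ref{thm:main} contains their theorem in full. It also gives the
following iteration count.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon\in(0,1)$ and
suppose that $\wass_2(\nu_0,\pi)\leqslant R\sqrt{p/m}$ for some
$R\geqslant1$. If
\[
\gamma=5M,\qquad\gamma h=\varepsilon^{2/3}/5,\qquad
n\geqslant25\,\kappa\,\varepsilon^{-2/3}\log(2R/\varepsilon),
\]
then\footnote{Here $mh=\varepsilon^{2/3}/(25\kappa)$, so
$\varrho^n\leqslant\varepsilon/(2R)$ and the right-hand side of
\eqref{eq:main} is at most $(\frac9{16}+\frac2{25})\varepsilon^2p/m$.}
$\wass_2(\nu_n,\pi)\leqslant\varepsilon\sqrt{p/m}$.
\end{corollary}

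For $\vartheta_0=\theta_*$ one can take $R=1$ \citep[Proposition~1]{dm}. The
corresponding count in \citet{ykd} is
$\kappa\varepsilon^{-2/3}\big(25+3(\varepsilon^2\kappa)^{1/6}\big)
\log(20/\varepsilon)$. Its term of order $\kappa^{7/6}\varepsilon^{-1/3}$ goes
back to \citet{shenlee} and is still present in the rates tabulated by
\citet{sn}. We are not aware of an earlier bound for this algorithm that
removes it.

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app}; here is its
outline. We measure the difference between the $k$th iterate and the
stationary diffusion by a quadratic form, whose expectation we call
$\mathcal E_k$. Let $D^2$ be the mean squared difference between their
velocities and between their gradients during one step. In units where
$\gamma=1$, we show that
\begin{equation}\label{eq:key}
\mathcal E_{k+1}\leqslant\varrho^2\mathcal E_k-\tfrac14hD^2
+4h^4(\sqrt p+D)^2 .
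\end{equation}
The negative term is the kinetic analogue of the spare term of
Section~\ref{sec:vanilla}. The last term is the discretization error, in which
$\sqrt p+D$ bounds both the velocity and the gradient of the algorithm.
Whatever the value of $D$, these two terms add up to at most $5h^4p$. Thus
$D$ never has to be estimated, and it remains to sum a geometric series.

Several ingredients come from earlier work. Separating the mean over the
midpoint from the fluctuation around it is the basic idea of \citet{shenlee},
also used by \citet{ykd}. Synchronous coupling in a quadratic form with a
cross term is standard \citep{cheng,drd}, and our form has the same shape as
the quadratic part of the Lyapunov function of \citet{egz}. \citet{dm} use
co-coercivity when coupling the vanilla Euler scheme with the diffusion.
Evaluating local errors along the stationary diffusion, so as to avoid moments
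of the iterates, is done by \citet{dk} and, for schemes first shown to be
contractive, by \citet{ssz}. What we add is to keep the dissipation along the
averaged path and to use it, through Lemma~\ref{lem:offset}, against both the
bias and the variance of the randomized step.

\section{Discussion and outlook}

\paragraph{Friction.} We kept the condition $\gamma\geqslant5M$ of
\citet{ykd}. It leaves room for a negative term in Lemma~\ref{lem:diss} while
preserving the exact rate $\varrho=e^{-mh}$. The constants were chosen to be
easy to check and have not been optimized.

\paragraph{Initialization.} The proof of \eqref{eq:key} works for any square
integrable $(\vartheta_0,v_0)$. The law of $v_0$ and its independence from
$\vartheta_0$ serve only to express $\mathcal E_0$ in terms of
$\wass_2(\nu_0,\pi)$.

\paragraph{Other couplings.} The order $h^{3/2}$ is optimal for approximating
the path of the diffusion \citep{clw}. This does not make it optimal in
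$\wass_2$. Higher orders are known for the Poisson midpoint method \citep{sn}
and for a deterministic midpoint method \citep{cclz}, through arguments that go
beyond synchronous coupling. We do not claim that the dependence on
$\varepsilon$ in Corollary~\ref{cor} is sharp.

\appendix

\section{The proof of the error bound for RKLMC}\label{app}

We first reduce to $\gamma=1$. Replace
\[
\vartheta_k,\quad v_k,\quad f,\quad h,\quad\tau,\quad W_t
\qquad\text{by}\qquad
\sqrt\gamma\,\vartheta_k,\quad v_k/\sqrt\gamma,\quad f(\cdot/\sqrt\gamma),
\quad\gamma h,\quad\gamma\tau,\quad\sqrt\gamma\,W_{t/\gamma}.
\]
The new variables satisfy \eqref{eq:pred} and \eqref{eq:update} with
$\gamma=1$, and $(m,M)$ becomes $(m/\gamma,M/\gamma)$. The number $\varrho$ is
unchanged, and both sides of \eqref{eq:main} are multiplied by $\gamma$. We
may therefore assume that
\[
\gamma=1,\qquad m\leqslant M\leqslant1/5,\qquad h\leqslant1/5 .
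\]
In particular, $0\leqslant\phi(t)\leqslant t$ for $t\geqslant0$. We may also
assume that $\wass_2(\nu_0,\pi)<\infty$. As $\nabla f$ is Lipschitz, all the
processes below are then bounded in $\mathbb L_2$ on each step.

Let $(\vartheta_0,L_0)$ be an optimal coupling of $\nu_0$ and $\pi$. Take this
pair, $v_0$, $W$ and the $\tau_k$ to be independent, and set $V_0=v_0$. The
solution of \eqref{eq:kld} is then stationary, so that, by \eqref{eq:grad},
\begin{equation}\label{eq:stat}
L_t\sim\pi,\qquad\|V_t\|=\sqrt p,\qquad\|\nabla f(L_t)\|\leqslant\sqrt p
\qquad(t\geqslant0).
\end{equation}
We measure the error by
\[
\mathcal E_k=\E\,Q(\vartheta_k-L_{kh},\,v_k-V_{kh}),\qquad
Q(x,z)=(1-2m)|x|^2+2\langle x,z\rangle+3|z|^2 .
\]
Since $Q(x,z)=(\frac23-2m)|x|^2+3|z+\frac13x|^2$ and $m\leqslant1/5$, the form
$Q$ is positive definite, and
\begin{equation}\label{eq:Q}
Q(x,z)\geqslant c|x|^2,\qquad Q(x,0)=(c+\tfrac13)|x|^2,\qquad
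\text{with}\quad c=\tfrac23-2m\geqslant\tfrac4{15}.
\end{equation}

\subsection{Preliminary results on one step}

Fix $k$, and let $\E_\tau$ denote integration with respect to $\tau=\tau_k$
alone. For $t\in[0,h]$ put $g_t=\nabla f(\hat\vartheta_t)$, so that
$g_0=\nabla f(\vartheta_k)$. Define the \emph{averaged path} by
\[
\rmd\bar\vartheta_t=\bar v_t\,\rmd t,\qquad
\rmd\bar v_t=-(\bar v_t+g_t)\,\rmd t+\sqrt2\,\rmd W^k_t,\qquad
(\bar\vartheta_0,\bar v_0)=(\vartheta_k,v_k).
\]
This equation is linear, and its solution is
\begin{align*}
\bar\vartheta_t&=\vartheta_k+\phi(t)v_k-\int_0^t\phi(t-s)g_s\,\rmd s
+\sqrt2\int_0^t\phi(t-s)\,\rmd W^k_s,\\
\bar v_t&=e^{-t}v_k-\int_0^te^{-(t-s)}g_s\,\rmd s
+\sqrt2\int_0^te^{-(t-s)}\,\rmd W^k_s .
\end{align*}
Comparing with \eqref{eq:pred} and \eqref{eq:update}, we see that
\begin{align}
r_t&:=\hat\vartheta_t-\bar\vartheta_t=\int_0^t\phi(t-s)(g_s-g_0)\,\rmd s,
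\label{eq:r}\\
\xi&:=(\vartheta_{k+1}-\bar\vartheta_h,\,v_{k+1}-\bar v_h)
\quad\text{satisfies}\quad\E_\tau\xi=0 .\label{eq:xi}
\end{align}
Consider now the differences with the stationary diffusion,
\[
x_t=\bar\vartheta_t-L_{kh+t},\qquad z_t=\bar v_t-V_{kh+t},\qquad
G_t=g_t-\nabla f(L_{kh+t}).
\]
The noise cancels, so $x$ and $z$ are continuously differentiable, with
\begin{equation}\label{eq:ode}
\dot x_t=z_t,\qquad\dot z_t=-z_t-G_t,\qquad
G_t=\nabla f(L_{kh+t}+x_t+r_t)-\nabla f(L_{kh+t}).
\end{equation}
All the processes indexed by $t$ above are jointly independent of $\tau$.
Finally, set
\[
D^2=\frac1h\int_0^h\big(\|z_t\|^2+\|G_t\|^2\big)\,\rmd t,\qquad S=\sqrt p+D .
\]

\begin{lemma}[Dissipation]\label{lem:diss}
Almost surely, for all $t\in[0,h]$,
\[
\frac{\rmd}{\rmd t}Q(x_t,z_t)+2mQ(x_t,z_t)
\leqslant-0.3\big(|z_t|^2+|G_t|^2\big)+11|r_t|^2 .
\]
\end{lemma}

\begin{lemma}[Discretization error]\label{lem:loc}
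We have $\|r_t\|\leqslant h^3S/8$ for all $t\in[0,h]$, and
$\E\,Q(\xi)\leqslant3.5\,h^4S^2$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

The error after the step is $(x_h,z_h)+\xi$. The first summand does not depend
on $\tau$, so \eqref{eq:xi} gives
\[
\mathcal E_{k+1}=\E\,Q(x_h,z_h)+\E\,Q(\xi).
\]
Multiply the inequality of Lemma~\ref{lem:diss} by $e^{-2m(h-t)}$, which lies
in $[0.92,1]$, integrate over $[0,h]$ and take expectations. Since
$\E\,Q(x_0,z_0)=\mathcal E_k$ and $0.3\times0.92\geqslant1/4$, we get
\[
\E\,Q(x_h,z_h)\leqslant\varrho^2\mathcal E_k-\tfrac14hD^2
+11\int_0^h\|r_t\|^2\,\rmd t .
\]
By Lemma~\ref{lem:loc}, it follows that
\[
\mathcal E_{k+1}\leqslant\varrho^2\mathcal E_k-\tfrac14hD^2
+\big(\tfrac{11}{64}h^3+3.5\big)h^4S^2
\leqslant\varrho^2\mathcal E_k-\tfrac14hD^2+4h^4S^2,
\]
which is \eqref{eq:key}. Now $4S^2\leqslant5p+20D^2$ and
$20h^3\leqslant0.16<1/4$. Hence, for every $k$,
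\[
\boxed{\ \mathcal E_{k+1}\leqslant\varrho^2\mathcal E_k+5h^4p.\ }
\]
We have $1-\varrho^2\geqslant2mh(1-mh)\geqslant1.92\,mh$. Also,
$\mathcal E_0=(c+\frac13)\wass_2^2(\nu_0,\pi)$ by \eqref{eq:Q}, because
$v_0=V_0$. Iterating the recursion and using \eqref{eq:stat} and \eqref{eq:Q},
we conclude that
\[
\wass_2^2(\nu_n,\pi)\leqslant\frac{\mathcal E_n}{c}
\leqslant\Big(1+\frac1{3c}\Big)\varrho^{2n}\,\wass_2^2(\nu_0,\pi)
+\frac{5}{1.92\,c}\cdot\frac{h^3p}{m}.
\]
As $c\geqslant4/15$, the two constants are at most $9/4$ and $10$. This proves
\eqref{eq:main}, and \eqref{eq:main2} follows by taking square roots. \qed

\subsection{Proofs of the lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:offset} (co-coercivity with an offset)}

Put $\delta=x+r$ and $A=\langle\delta,G\rangle-\mu|\delta|^2$. By
\eqref{eq:coco}, $A\geqslant|G|^2/(m+K)\geqslant0$. Substituting $x=\delta-r$
gives
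\[
\mu|x|^2-\langle x,G\rangle=-A+\langle r,\,G-2\mu\delta\rangle+\mu|r|^2 .
\]
Since $|G-2\mu\delta|^2=|G|^2-4\mu A\leqslant|G|^2$, the claim follows from the
Cauchy--Schwarz inequality. \qed

\subsubsection{Proof of Lemma~\ref{lem:diss} (dissipation)}

We omit the index $t$. By \eqref{eq:ode},
\[
\tfrac{\rmd}{\rmd t}Q
=-4m\langle x,z\rangle-4|z|^2-2\langle x,G\rangle-6\langle z,G\rangle .
\]
Adding $2mQ$ cancels the term in $\langle x,z\rangle$; this is the reason for
the coefficient $1-2m$ in $Q$. With $\mu=m(1-2m)$, we obtain
\[
\tfrac{\rmd}{\rmd t}Q+2mQ
=2\big(\mu|x|^2-\langle x,G\rangle\big)-6\langle z,G\rangle-(4-6m)|z|^2 .
\]
Apply Lemma~\ref{lem:offset} with $K=\frac12-m\geqslant M$, for which
$m+K=\frac12$ and $mK/(m+K)=\mu$. Since $\mu\leqslant m\leqslant1/5$,
\[
\tfrac{\rmd}{\rmd t}Q+2mQ
\leqslant-4|G|^2+2|r|\,|G|+0.4|r|^2+6|z|\,|G|-2.8|z|^2 .
\]
It remains to use $6|z|\,|G|\leqslant2.5|z|^2+3.6|G|^2$ and
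$2|r|\,|G|\leqslant10|r|^2+0.1|G|^2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:loc} (discretization error)}

A process $Y$ independent of $\tau$ satisfies
$\|Y_\tau\|^2=\frac1h\int_0^h\|Y_t\|^2\,\rmd t$. Since
$\bar v_t=V_{kh+t}+z_t$ and $g_t=\nabla f(L_{kh+t})+G_t$, the triangle
inequality and \eqref{eq:stat} give
\[
\|\bar v_\tau\|\leqslant S,\qquad\|g_\tau\|\leqslant S .
\]
Let $\Delta=\sup_{t\in[0,h]}\|g_t-g_0\|$, which is finite. By \eqref{eq:r} and
$\phi(u)\leqslant u$, we have $\|r_t\|\leqslant h^2\Delta/2$. Moreover,
$\nabla f$ is $\frac15$-Lipschitz and
$\hat\vartheta_t-\vartheta_k=\int_0^t\bar v_s\,\rmd s+r_t$. Therefore
\[
5\Delta\leqslant\int_0^h\|\bar v_s\|\,\rmd s+\frac{h^2}2\Delta
\leqslant h\|\bar v_\tau\|+\Delta\leqslant hS+\Delta .
\]
Thus $\Delta\leqslant hS/4$ and $\|r_t\|\leqslant h^3S/8$, which is the first
claim.

The only part of the update \eqref{eq:update} that depends on $\tau$ is $-h$
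times
\[
\big(\phi(h-\tau)g_\tau,\ e^{-(h-\tau)}g_\tau\big)=(0,g_0)+\zeta,
\qquad\text{where}\quad
\zeta=(0,\,g_\tau-g_0)+\phi(h-\tau)\,(g_\tau,-g_\tau).
\]
Hence $\xi=-h(\zeta-\E_\tau\zeta)$. The map $\zeta\mapsto(\E\,Q(\zeta))^{1/2}$
is a Hilbert norm, and subtracting a conditional mean does not increase it.
Since $Q(0,w)=3|w|^2$, $Q(w,-w)\leqslant2|w|^2$ and
$0\leqslant\phi(h-\tau)\leqslant h$, the triangle inequality yields
\[
\big(\E\,Q(\xi)\big)^{1/2}
\leqslant h\big(\sqrt3\,\Delta+\sqrt2\,h\|g_\tau\|\big)
\leqslant\big(\tfrac{\sqrt3}4+\sqrt2\big)h^2S .
\]
As $(\sqrt3/4+\sqrt2)^2<3.5$, the second claim follows. \qed

\end{document}
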